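\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\veps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Error estimates for spectral convergence of the graph Laplacian
without optimal transportation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garc\'ia Trillos, Gerlach, Hein and Slep\v{c}ev proved that the eigenvalues and
eigenvectors of the graph Laplacian of $n$ i.i.d.\ points on an $m$-dimensional
submanifold approach those of a weighted Laplace--Beltrami operator at the rate
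$n^{-1/(2m)}$, up to a logarithm. We give a short proof under the same
hypotheses. Instead of transporting the sampling measure to the empirical
measure, we exchange the two in one variable of the Dirichlet form at a time.
This only requires counting the points in intersections of two balls. For
neighborhood size $h$ the resulting error is
$O\big(h+\sqrt{\log n/(nh^m)}\big)$, which implies their rate.
\end{abstract}

\subsection*{Notation}
\begin{tabular}{ll}
$d(x,y)$, $|x-y|$ & geodesic and Euclidean distance on $\M\subset\R^d$.\\
$B(x,r)$ & the set $\{y\in\M:|x-y|\le r\}$, empty if $r<0$.\\
$dx$, $\omega_m$ & volume element of $\M$; volume of the unit ball of $\R^m$.\\
$K$, $i_0$, $R$ & bound on $|$sectional curvature$|$, injectivity radius, reach.\\
$\kappa$ & the quantity $K+R^{-2}$.\\
$\mu$, $\mu_n$ & sampling measure and empirical measure.\\
$\delta$, $\tau$, $\tau_k$ & error terms, see \eqref{delta} and \eqref{tau}.\\
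$c$, $C$ & positive constants depending only on $m,\alpha,L_p,L_\rho,\eta$.\\
$c_\beta$, $C_\beta$ & constants that may also depend on $\beta$.
\end{tabular}

\medskip\noindent
Outside of asymptotic statements, $O(a)$ is a quantity of absolute value at most $Ca$.

\section{Introduction}

Laplacian eigenmaps \cite{BN03} and diffusion maps \cite{CL} describe a data set
through the first eigenvectors of the Laplacian of a neighborhood graph. When
the data are drawn from a submanifold $\M\subset\R^d$, these methods rely on the
closeness of this matrix to a differential operator on $\M$. In this paper we
ask how much one has to know about the sample in order to bound the error.

After the earlier results \cite{BN07,Shi}, Garc\'ia Trillos, Gerlach, Hein and
Slep\v{c}ev \cite{GGHS} obtained the rate $n^{-1/(2m)}$, up to a logarithm, for
every positive Lipschitz density. They combine the variational method of
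Burago, Ivanov and Kurylev \cite{BIK} with a sharp bound on the
$\infty$-transportation distance between $\mu$ and $\mu_n$. That bound is the
deepest part of their proof. It starts from the matching theorems of
Leighton--Shor and Shor--Yukich \cite{LS,SY}, goes through their extension to
domains \cite{GTS}, and reaches $\M$ by a bi-Lipschitz cell decomposition and a
redistribution of mass between charts.

Calder and Garc\'ia Trillos \cite{CGT} avoid the matching theorems by perturbing
the density on cells of some size $r$. The price is an error
$r/h+\sqrt{\log n/(nr^m)}$, which is too large to recover the rate of
\cite{GGHS}. Their sharper estimate, like the nearly minimax one of Garc\'ia
Trillos, Li and Venkatraman \cite{GLV}, assumes a density with H\"older second
derivatives. Recently Divol \cite{Divol} bounded the fluctuation of simple, well
separated eigenvalues by $(nh^m)^{-1/2}$, for continuous kernels and on spaces
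much more general than manifolds. Thus the order of our stochastic error is not
new. Both \cite{GLV} and \cite{Divol} rest on multiscale Poincar\'e inequalities.

Our contribution is a proof that works at the single scale $h$. Its only
probabilistic ingredient is Bernstein's inequality with a union bound, and it
uses no regularity of eigenfunctions. The main step, Lemma \ref{lem:exchange},
is an application of the formula
$\operatorname{Var}Z=\frac12\mathbb{E}(Z-Z')^2$, where $Z'$ is an independent
copy of $Z$. It gives the upper and the lower bound at once.

\subsection{Graph construction}
The setting is that of \cite{GGHS}. The submanifold $\M\subset\R^d$ is smooth,
compact, connected, without boundary, and of dimension $m\ge2$. The probability
measure $d\mu=p\,dx$ has an $L_p$-Lipschitz density with
$1/\alpha\le p\le\alpha$. The set $X=\{x_1,\dots,x_n\}$ consists of $n\ge3$
distinct points of $\M$, and $\mu_n$ is the uniform probability measure on $X$.
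The points are random only where we say so.

The function $\eta\colon[0,\infty)\to[0,\infty)$ is nonincreasing, Lipschitz on
$[0,1]$, zero on $(1,\infty)$, and satisfies $\eta(1/2)>0$ and
$\int_{\R^m}\eta(|v|)\,dv=1$. Put
\[
 \sigma_\eta=\int_{\R^m}\eta(|v|)v_1^2\,dv,\qquad
 w(x,y)=\frac1{h^m}\,\eta\Big(\frac{|x-y|}{h}\Big).
\]
The graph $\Gamma$ has vertex set $X$ and edge weights $w(x_i,x_j)/n$. We assume
throughout that
\begin{equation}\label{h}
 0<h<\min\Big\{1,\frac{i_0}{10},\frac1{\sqrt{mK}},\frac{R}{\sqrt{27m}}\Big\}.
\end{equation}

\subsection{Dirichlet forms and Laplacians}
For $u\colon X\to\R$ and $f\in H^1(\M)$ let
\[
 b(u)=\frac1{\sigma_\eta h^2}\iint w(x,y)\,(u(x)-u(y))^2\,d\mu_n(x)\,d\mu_n(y),
 \qquad D(f)=\int_\M|\nabla f|^2p^2\,dx .
\]
Fix positive vertex weights $\vec m=(m_1,\dots,m_n)$ and an $L_\rho$-Lipschitz
function $\rho$ with $1/\alpha\le\rho\le\alpha$. Write
$\norm{\vec m-\rho}_\infty=\max_i|m_i-\rho(x_i)|$. We denote the norms of
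$L^2(\vec m\mu_n)$ and $L^2(\rho\mu)$ simply by $\norm u$ and $\norm f$. On these
two spaces the forms $b$ and $D$ define the self-adjoint operators
\[
 \Delta_\Gamma u(x_i)=\frac{2}{\sigma_\eta h^2nm_i}\sum_j w(x_i,x_j)(u(x_i)-u(x_j)),
 \qquad \Delta f=-\frac1{\rho p}\operatorname{div}(p^2\nabla f).
\]
The second has compact resolvent by Rellich's theorem. Their eigenvalues, with
multiplicity, are $0=\lambda_1(\Gamma)\le\dots\le\lambda_n(\Gamma)$ and
$0=\lambda_1(\M)<\lambda_2(\M)\le\cdots$.

The \emph{unnormalized} Laplacian is the case $m_i=1$, $\rho=1$. The \emph{random
walk} Laplacian is the case $m_i=\frac1n\sum_jw(x_i,x_j)$, $\rho=p$. The
symmetric normalized Laplacian is conjugate to the latter and has the same
eigenvalues.

\subsection{Main results}
\subsubsection{Convergence of eigenvalues and discrepancy estimates}
Our goal is the following statement, which is \cite[Theorem 1]{GGHS}.

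\begin{theorem}\label{thm:rate}
Let $x_1,x_2,\dots$ be i.i.d.\ with law $\mu$. Consider the unnormalized or the
random walk Laplacian with
\[
 h=\sqrt{\frac{(\log n)^{p_m}}{n^{1/m}}},\qquad
 p_2=\frac34,\quad p_m=\frac1m\ \text{ for }m\ge3 .
\]
Almost surely, for every $k\ge2$,
\[
 \frac{|\lambda_k(\Gamma)-\lambda_k(\M)|}{\lambda_k(\M)}=O(h)
 \qquad\text{as }n\to\infty .
\]
\end{theorem}

It follows from a probabilistic and a deterministic estimate. A \emph{lens} is a
set $B(y,r)\cap B(z,r')$ with $y,z\in\M$. In particular balls are lenses. The
\emph{lens discrepancy} of $X$ is
\begin{equation}\label{delta}
 \delta=h^{-m}\sup\big\{|\mu_n(S)-\mu(S)|:\ S\text{ a lens with radii in }[0,h]\big\}.
\end{equation}

\begin{theorem}\label{thm:disc}
Let $x_1,\dots,x_n$ be i.i.d.\ with law $\mu$, let $nh^m\ge\log n$ and $\beta>1$.
With probability at least $1-n^{-\beta}$,
\[
 \delta\le C_\beta\sqrt{\frac{\log n}{nh^m}}+C\kappa h^2 .
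\]
\end{theorem}

The deterministic estimate is expressed in terms of
\begin{equation}\label{tau}
 \tau=\delta+h+\kappa h^2+\norm{\vec m-\rho}_\infty,\qquad
 \tau_k=\tau+h\sqrt{\lambda_k(\M)} .
\end{equation}

\begin{theorem}\label{thm:values}
Let $X$, $\vec m$ and $\rho$ be arbitrary and let $k\ge2$. If $\tau_k\le c$, then
$k\le n$ and
\[
 \frac{|\lambda_k(\Gamma)-\lambda_k(\M)|}{\lambda_k(\M)}\le C\tau_k .
\]
\end{theorem}

\begin{corollary}\label{cor}
Consider the unnormalized or the random walk Laplacian of an i.i.d.\ sample, let
$\beta>1$, and put
\[
 e_k=\sqrt{\frac{\log n}{nh^m}}+\big(1+\sqrt{\lambda_k(\M)}\big)h+\kappa h^2 .
\]
With probability at least $1-n^{-\beta}$, every $k\ge2$ with $e_k\le c_\beta$
satisfies $\tau_k\le C_\beta e_k$ and
$|\lambda_k(\Gamma)-\lambda_k(\M)|\le C_\beta e_k\lambda_k(\M)$.
\end{corollary}

\begin{proof}
In the unnormalized case $\norm{\vec m-\rho}_\infty=0$. In the random walk case
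it is at most $C(\delta+h+\kappa h^2)$ by \eqref{degree} below. Now combine
Theorems \ref{thm:disc} and \ref{thm:values}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Condition \eqref{h} holds for large $n$. Since $mp_m\ge1$, we have
$h^{2m}\ge(\log n)/n$, so $\log n/(nh^m)\le h^m\le h^2$ and $e_k=O(h)$ for each
$k$. Apply Corollary \ref{cor} with $\beta=2$ and the Borel--Cantelli lemma.
\end{proof}

\begin{remark}
The choice $h=(\log n/n)^{1/(m+2)}$ also gives $e_k=O(h)$, and hence a faster
rate than Theorem \ref{thm:rate} in every dimension.
\end{remark}

\subsubsection{Convergence of eigenfunctions}
To compare a vector $u$ with a function on $\M$ we use a \emph{local extension}
$\bar u=\sum_iu(x_i)a_i$. Here the $a_i$ are nonnegative measurable functions
with sum $1$, and $a_i$ vanishes outside $B(x_i,h)$. We set
$N=n\max_i\int a_i\,d\mu$. An example that can be computed from the data alone is
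the kernel average, $a_i(x)=w(x,x_i)/\sum_jw(x,x_j)$.

\begin{theorem}\label{thm:vectors}
Let $k\ge2$ and $\tau_k\le c$, and let $\gamma_k$ be the distance from
$\lambda_k(\M)$ to the nearest different eigenvalue of $\Delta$. For every unit
eigenvector $u$ of $\Delta_\Gamma$ with eigenvalue $\lambda_k(\Gamma)$ there is a
unit eigenfunction $f$ of $\Delta$ with eigenvalue $\lambda_k(\M)$ such that every
local extension satisfies
\[
 \norm{\bar u-f}\le C\,\frac{\lambda_k(\M)}{\gamma_k}\,\tau_k
 +Ch\sqrt{N\lambda_k(\M)} .
\]
In the setting of Theorem \ref{thm:rate}, if $N$ stays bounded, then
$\norm{\bar u-f}=O(h)$ almost surely.
\end{theorem}

We check in Remark \ref{rem:ext} that $N\le C$ for the kernel average and for the
interpolation used in \cite{GGHS}, and that $N=O(\log n)$ for the Voronoi
extension. So for each $k$ we recover the rates of
\cite[Theorems 5 and 6]{GGHS}. The $k$-dependent prefactor stated there is
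different, and we claim only the one above.

\subsection{Outline of the approach and discussion}
The form $b$ is a double integral against $\mu_n\otimes\mu_n$. We allow it a
different function and a different measure in each variable. Minimizing over
the first function leaves a local variance of the second. The first measure then
enters only through the mass it gives to the common neighbors of two points, so
it can be switched between $\mu_n$ and $\mu$ at relative cost $O(\tau)$. Doing
this once in each variable takes us from $\mu_n\otimes\mu_n$ to $\mu\otimes\mu$,
or back. One bound on a difference of resolvents then yields both the
eigenvalues and the eigenvectors.

The comparison of the $\mu\otimes\mu$ energy with $D$ (Lemma \ref{lem:bias}) is
due to \cite[Lemmas 3.3, 5.4, 5.5]{BIK} and, with weights, to \cite{GGHS}; we
include its proof. The plan of bounding each form by the other is also theirs.
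The elimination of one function is the star--mesh transformation of electrical
networks \cite{DB}. Counting common neighbors is familiar from quasi-random
graphs \cite{CGW}, and Lemma \ref{lem:long} is a path comparison in the spirit of
\cite{DSC}. Comparing resolvents in a common Hilbert space is Weidmann's idea,
see \cite{PZ}, and the passage to eigenvectors is that of Davis and Kahan
\cite{DK}. What we believe to be new is the exchange argument, Lemma
\ref{lem:exchange} and Proposition \ref{prop}. The transportation estimate
\cite[Theorem 2]{GGHS} is neither used nor reproved.

\subsection{Outline}
Section \ref{sec:disc} proves Theorem \ref{thm:disc}, and Section \ref{sec:bias}
compares nonlocal energies with $D$. Sections \ref{sec:values} and
\ref{sec:vectors} prove Theorems \ref{thm:values} and \ref{thm:vectors}. Appendix
\ref{app}, on which nothing else depends, recovers the one-sided bounds of
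\cite[Theorem 4]{GGHS} for a point cloud that comes with a transport map.

\subsection{Some estimates from differential geometry}
We use three standard facts. First, the geodesic flow $\Phi_t$ preserves the
measure $dv\,dx$ on $T\M$ (Liouville's theorem). Second, by the Rauch comparison
theorem \cite[Chapter 10]{doC}, the Jacobian $J_x(v)$ of $\exp_x$ lies between
$(\sin s/s)^{m-1}$ and $(\sinh s/s)^{m-1}$ when $s=\sqrt K|v|<\pi$. By \eqref{h},
$\exp_x$ is injective on $\{|v|\le3h\}$, and there
\begin{equation}\label{jac}
 J_x(v)^{\pm1}\le1+CK|v|^2 .
\end{equation}
Third, $d(x,y)\le2R\arcsin\frac{|x-y|}{2R}$ when $|x-y|<2R$
\cite[Theorem 1]{BLW}. As $\arcsin s\le s+s^3$ on $[0,1]$,
\begin{equation}\label{chord}
 |x-y|\le d(x,y)\le(1+h^2/R^2)\,|x-y|\le3h\qquad\text{if }|x-y|\le2h .
\end{equation}
It follows that, for $0\le r\le2h$,
\begin{equation}\label{vol}
 \operatorname{Vol}B(x,r)=(1+O(\kappa h^2))\,\omega_mr^m,\qquad
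 cr^m\le\mu(B(x,r))\le Cr^m,
\end{equation}
and that, with $\hat h=(1+h^2/R^2)h$,
\begin{equation}\label{sandwich}
 \eta\big(d(x,y)/h\big)\le h^mw(x,y)\le\eta\big(d(x,y)/\hat h\big).
\end{equation}

\section{The lens discrepancy}\label{sec:disc}

For a lens $S$ with radii in $[0,h]$, let $S^{s}$ be the lens obtained by adding
$s$ to both radii. The set $S^s\setminus S^{-s}$ is covered by two annuli, so
\eqref{vol} gives
\begin{equation}\label{shell}
 \mu(S^{s}\setminus S^{-s})\le C(s/h+\kappa h^2)\,h^m\qquad\text{for }0\le s\le h .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
Let $s=h/n$ and let $Y\subset\M$ be a maximal set with Euclidean distances greater
than $s$. By \eqref{vol}, $|Y|\le Cs^{-m}\le Cn^{m+1}$. Let $\mathcal F$ consist of
the empty set and the lenses with centers in $Y$ and radii in $\{0,s,\dots,2h\}$.
Then $|\mathcal F|\le Cn^{2m+4}$, and $\mu(S)\le Ch^m$ for $S\in\mathcal F$. Put
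$a=\ell\sqrt{h^m\log n/n}$, so that $a\le\ell h^m$. For $S\in\mathcal F$,
Bernstein's inequality gives
\[
 \mathbb P\big(|\mu_n(S)-\mu(S)|>a\big)
 \le2\exp\Big(-\frac{na^2}{2\mu(S)+2a/3}\Big)\le2n^{-\ell^2/(C+\ell)} .
\]
If $\ell=C_\beta$ is large enough, then with probability at least $1-n^{-\beta}$ we
have $|\mu_n-\mu|\le a$ on all of $\mathcal F$.

Now let $S$ be any lens with radii in $[0,h]$. Moving its centers to $Y$ and
rounding its radii, we find $S_\pm\in\mathcal F$ with
$S^{-3s}\subset S_-\subset S\subset S_+\subset S^{3s}$. By \eqref{shell},
\[
 |\mu_n(S)-\mu(S)|\le a+\mu(S_+\setminus S_-)\le a+C(1/n+\kappa h^2)h^m .
\]
Since $1/n\le\sqrt{\log n/(nh^m)}$, the theorem follows.
\end{proof}

The rest of the proof is deterministic. For $\nu\in\{\mu,\mu_n\}$ define the
\emph{degree} and the \emph{codegree} by
\[
 q_\nu(y)=\int w(x,y)\,d\nu(x),\qquad Q_\nu(y,z)=\int w(x,y)\,w(x,z)\,d\nu(x).
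\]

\begin{lemma}\label{lem:deg}
For $\nu\in\{\mu,\mu_n\}$ and all $y,z\in\M$,
\begin{gather}
 |q_\nu(y)-p(y)|\le C(\delta+h+\kappa h^2),\label{degree}\\
 |Q_\nu(y,z)-Q_\mu(y,z)|\le C\delta h^{-m},\qquad Q_\mu(y,z)\le Ch^{-m}.\label{codegree}
\end{gather}
\end{lemma}

\begin{proof}
For $\nu=\mu$ these follow from \eqref{jac}, \eqref{sandwich}, the normalization
of $\eta$ and the assumptions on $p$. Next write $\eta(t)=\zeta([t,1])$, where
$\zeta$ is a positive measure on $[0,1]$ of mass $\eta(0)$. Then
$h^mw(\cdot,y)=\int\mathbf 1_{B(y,rh)}\,d\zeta(r)$, and
$h^{2m}w(\cdot,y)w(\cdot,z)$ is an integral of indicators of lenses against
$\zeta\otimes\zeta$. Hence $|q_{\mu_n}-q_\mu|\le\eta(0)\delta$ and
$|Q_{\mu_n}-Q_\mu|\le\eta(0)^2\delta h^{-m}$.
\end{proof}

\section{Kernel-based approximation of the Dirichlet form}\label{sec:bias}

For a nonincreasing $\phi\colon[0,\infty)\to[0,\infty)$ that vanishes beyond $2h$,
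put
\[
 E_\phi(f)=\iint\phi(d(x,y))\,(f(x)-f(y))^2\,d\mu(x)\,d\mu(y),\qquad
 \sigma_\phi=\int_{\R^m}\phi(|v|)v_1^2\,dv .
\]

\begin{lemma}[cf.\ \cite{BIK,GGHS}]\label{lem:bias}
Let $\sigma_\phi>0$ and $\tau_0=L_ph+Kh^2$. The following hold with $C$ independent
of $\phi$.
\begin{enumerate}[(i)]
\item $E_\phi(f)\le(1+C\tau_0)\,\sigma_\phi D(f)$ for all $f\in H^1(\M)$.
\item There is a linear map $\Lambda\colon L^2(\M)\to H^1(\M)$ such that
\[
 \sigma_\phi D(\Lambda f)\le(1+C\tau_0)E_\phi(f),\qquad
 \sigma_\phi\norm{\Lambda f-f}^2\le Ch^2E_\phi(f).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Multiplying $\phi$ by a constant, we may assume $\sigma_\phi=1$.

(i) By density we may take $f$ smooth. Let
$F(x,v)=\phi(|v|)\langle\nabla f(x),v\rangle^2p(x)^2$, so that
$\int_{T\M}F=D(f)$. Substitute $y=\exp_xv$ in $E_\phi(f)$. For $|v|\le2h$ we have
\[
 (f(\exp_xv)-f(x))^2\le\int_0^1\Big(\frac{d}{dt}f(\exp_xtv)\Big)^2dt,
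\]
and $p(x)p(\exp_xv)J_x(v)\le(1+C\tau_0)\,p(\exp_xtv)^2$ for $t\in[0,1]$. By
Liouville's theorem,
\[
 E_\phi(f)\le(1+C\tau_0)\int_0^1\!\!\int_{T\M}F\circ\Phi_t\;dv\,dx\,dt
 =(1+C\tau_0)D(f).
\]

(ii) Let $\psi(t)=\int_t^\infty r\phi(r)\,dr$. Then $\psi\le2h^2\phi$, and
integration by parts in $v_1$ gives $\int_{\R^m}\psi(|v|)\,dv=\sigma_\phi=1$. Define
\[
 \theta(x)=\int\psi(d(x,y))\,dy,\qquad
 \Lambda f(x)=\frac1{\theta(x)}\int\psi(d(x,y))f(y)\,dy .
\]
By \eqref{jac}, $\theta^{\pm1}\le1+CKh^2$. Both functions are Lipschitz, since
$\psi$ is, and $\nabla_x\psi(d(x,y))=\phi(d(x,y))\exp_x^{-1}y$ for almost every $y$.
As $\int\phi(|v|)v\,dv=0$ and $\int\phi(|v|)|v|^2dv=m$,
\[
 |\nabla\theta(x)|=\Big|\int\phi(|v|)\,v\,(J_x(v)-1)\,dv\Big|\le CKh .
\]
Put $e(x)=\int\phi(d(x,y))(f(y)-f(x))^2dy$. Jensen's inequality gives
$(\Lambda f-f)^2\le Ch^2e$. Differentiating the product $\theta\,\Lambda f$ gives
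\[
 \theta(x)\nabla\Lambda f(x)=\int\phi(d(x,y))\,(f(y)-f(x))\exp_x^{-1}y\;dy
 +(f(x)-\Lambda f(x))\nabla\theta(x).
\]
Pair the integral with a unit vector $\xi\in T_x\M$. Since
$\int\phi(|v|)\langle v,\xi\rangle^2dv=1$, the Cauchy--Schwarz inequality and
\eqref{jac} bound the result by $(1+CKh^2)\sqrt{e(x)}$. The last term has length at
most $CKh^2\sqrt{e(x)}$. Thus $|\nabla\Lambda f|^2\le(1+CKh^2)e$. Both claims follow
by integration, because $\int e\,p^2dx\le(1+CL_ph)E_\phi(f)$.
\end{proof}

\section{Convergence of eigenvalues}\label{sec:values}

In this section and the next we assume $\tau\le c$, and each of $\nu,\nu',\nu''$
is either $\mu$ or $\mu_n$. For small $c$, \eqref{degree}, \eqref{vol} and
\eqref{delta} give
\begin{equation}\label{basic}
 \frac1{2\alpha}\le q_\nu(x)\le2\alpha,\qquad \nu(B(x,h/8))\ge h^m/C
 \qquad\text{for all }x\in\M .
\end{equation}
For $f\in L^2(\nu')$ and $g\in L^2(\nu)$ define the \emph{mixed energy}
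\[
 \E_{\nu',\nu}(f,g)=\frac1{\sigma_\eta h^2}\iint w(x,y)\,(f(x)-g(y))^2\,d\nu'(x)\,d\nu(y).
\]
Note that $\E_{\nu',\nu}(f,g)=\E_{\nu,\nu'}(g,f)$ and $\E_{\mu_n,\mu_n}(u,u)=b(u)$.
We also need the local average of $g$, which is defined on all of $\M$, and the
energy of $g$ at range $2h$:
\begin{align*}
 A_\nu g(x)&=\frac1{q_\nu(x)}\int w(x,y)g(y)\,d\nu(y),\\
 W_\nu(g)&=\frac1{h^{m+2}}\iint_{|y-z|\le2h}(g(y)-g(z))^2\,d\nu(y)\,d\nu(z).
\end{align*}
By Jensen's inequality,
\begin{equation}\label{jensen}
 (A_\nu g(x)-g(y))^2\le\frac C{h^m}\int_{B(y,2h)}(g(z)-g(y))^2\,d\nu(z)
 \qquad\text{if }|x-y|\le h .
\end{equation}

\begin{lemma}\label{lem:long}
$W_\nu(g)\le C\,\E_{\nu',\nu}(f,g)$ for all $f\in L^2(\nu')$ and $g\in L^2(\nu)$.
\end{lemma}

\begin{proof}
Consider the integral over paths
\[
 Z=\int(g(y_0)-g(y_{12}))^2\prod_{i=1}^{12}w(y_{i-1},y_i)\;
 d\nu(y_0)\,d\nu'(y_1)\,d\nu(y_2)\cdots d\nu'(y_{11})\,d\nu(y_{12}).
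\]
Write $g(y_0)-g(y_{12})=(g(y_0)-f(y_1))+(f(y_1)-g(y_2))+\cdots$ and apply the
Cauchy--Schwarz inequality. In each of the twelve resulting terms, integrate out
the unused variables from the two ends of the path. The degrees are bounded, so
$Z\le Ch^2\E_{\nu',\nu}(f,g)$.

If $|y_0-y_{12}|\le2h$, then by \eqref{chord} a shortest geodesic between these
points splits into twelve arcs of length at most $h/4$. Restrict
$y_1,\dots,y_{11}$ to the balls of radius $h/8$ about the division points. Each
factor $w$ is then at least $\eta(1/2)h^{-m}$, and each ball has mass at least
$h^m/C$. Hence $Z\ge ch^2W_\nu(g)$.
\end{proof}

\begin{lemma}[Exchange of one measure]\label{lem:exchange}
For all $f\in L^2(\nu')$ and $g\in L^2(\nu)$,
\[
 \E_{\nu'',\nu}(A_\nu g,g)\le(1+C\tau)\,\E_{\nu',\nu}(f,g).
\]
\end{lemma}

\begin{proof}
The number $A_\nu g(x)$ is the mean of $g$ under the probability measure
$w(x,\cdot)\nu/q_\nu(x)$. The mean minimizes the mean square deviation, so
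$\E_{\nu',\nu}(A_\nu g,g)\le\E_{\nu',\nu}(f,g)$. The variance is half the mean
square difference of two independent copies, so
\[
 \E_{\nu',\nu}(A_\nu g,g)=\frac1{2\sigma_\eta h^2}\iint
 \bigg[\int\frac{w(x,y)\,w(x,z)}{q_\nu(x)}\,d\nu'(x)\bigg]
 (g(y)-g(z))^2\,d\nu(y)\,d\nu(z).
\]
The bracket vanishes if $|y-z|>2h$. By \eqref{degree} and the Lipschitz continuity
of $p$, we have $q_\nu(x)=(1+O(\tau))p(y)$ whenever $w(x,y)>0$. By
\eqref{codegree} the bracket therefore equals
\[
 (1+O(\tau))\frac{Q_{\nu'}(y,z)}{p(y)}=\frac{Q_\mu(y,z)}{p(y)}+O(\tau h^{-m}).
\]
The main term does not depend on $\nu'$. Consequently
\[
 \E_{\nu'',\nu}(A_\nu g,g)\le\E_{\nu',\nu}(A_\nu g,g)+C\tau W_\nu(g),
\]
and Lemma \ref{lem:long} completes the proof.
\end{proof}

Let $\HH$ be the $L^2$ space of the measure $w(x,y)\,d\mu(x)\,d\mu_n(y)$ on
$\M\times X$. We regard a function $f$ on $\M$ as a function of $x$, and a function
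$u$ on $X$ as a function of $y$. Thus
$\norm{f-u}_\HH^2=\sigma_\eta h^2\E_{\mu,\mu_n}(f,u)$. By \eqref{basic},
$\norm f_\HH\le C\norm f_{L^2(\mu)}$ and $\norm u_\HH\le C\norm u_{L^2(\mu_n)}$.

\begin{proposition}\label{prop}\leavevmode
\begin{enumerate}[(i)]
\item For every $f\in H^1(\M)$ there is $u\colon X\to\R$ with
$b(u)\le(1+C\tau)D(f)$ and $\norm{f-u}_\HH^2\le Ch^2D(f)$.
\item For every $u\colon X\to\R$ there is $f\in H^1(\M)$ with
$D(f)\le(1+C\tau)b(u)$ and $\norm{f-u}_\HH^2\le Ch^2b(u)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(\nu,\nu')$ be $(\mu,\mu_n)$ or $(\mu_n,\mu)$, and let $g\in L^2(\nu)$. Define
three elements of $L^2(\nu')$ by
\[
 g_1=A_\nu g,\qquad g_2=A_{\nu'}g_1,\qquad g'=\tfrac12(g_1+g_2).
\]
The pair $(g',g')$ is the midpoint of $(g_2,g_1)$ and $(g_1,g_2)$, at which the
convex functional $\E_{\nu',\nu'}$ takes equal values. This and two applications of
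Lemma \ref{lem:exchange} give
\begin{equation}\label{chain}
 \E_{\nu',\nu'}(g',g')\le\E_{\nu',\nu'}(g_2,g_1)\le(1+C\tau)\,\E_{\nu,\nu'}(g,g_1)
 \le(1+C\tau)^2\,\E_{\nu,\nu}(g,g).
\end{equation}
By \eqref{jensen} with $x=y$ and Lemma \ref{lem:long},
$\norm{g_2-g_1}^2_{L^2(\nu')}\le Ch^2W_{\nu'}(g_1)\le Ch^2\E_{\nu,\nu'}(g,g_1)$.
Also $\norm{g_1-g}_\HH^2=\sigma_\eta h^2\E_{\nu,\nu'}(g,g_1)$. With \eqref{chain}
this yields
\begin{equation}\label{close}
 \norm{g'-g}_\HH^2\le Ch^2\,\E_{\nu,\nu}(g,g).
\end{equation}

Let $\phi_r=\eta(\cdot/r)/(\sigma_\eta h^{m+2})$, so that
$\sigma_{\phi_r}=(r/h)^{m+2}$. By \eqref{sandwich},
$E_{\phi_h}(f)\le\E_{\mu,\mu}(f,f)\le E_{\phi_{\hat h}}(f)$ for all $f\in L^2(\mu)$.
For (i), take $g=f$ and $u=g'$, and combine \eqref{chain} and \eqref{close} with
Lemma \ref{lem:bias}(i) for $\phi_{\hat h}$. For (ii), take $g=u$ and
$f=\Lambda g'$, and combine them with Lemma \ref{lem:bias}(ii) for $\phi_h$.
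\end{proof}

We now place both Laplacians in $\HH$. The formulas
\[
 Uf(x,x_i)=\sqrt{\frac{\rho(x)}{q_{\mu_n}(x)}}\,f(x),\qquad
 U_nu(x,x_i)=\sqrt{\frac{m_i}{q_\mu(x_i)}}\,u(x_i)
\]
define isometric embeddings of $L^2(\rho\mu)$ and $L^2(\vec m\mu_n)$ into $\HH$.
Where $w(x,x_i)>0$, both square roots equal $\sqrt{\rho(x)/p(x)}+O(\tau)$. Hence
\begin{align}
 \norm{Uf-U_nu}_\HH&\le C\norm{f-u}_\HH+C\tau\min\{\norm f,\norm u\},\label{U1}\\
 \norm{f-u}_\HH&\le C\norm{Uf-U_nu}_\HH+C\tau\norm u.\label{U2}
\end{align}
Fix $k\ge2$, write $\lambda=\lambda_k(\M)$, and consider the compact positive
semidefinite operators
\[
 G=U(1+\Delta/\lambda)^{-1}U^*,\qquad G_n=U_n(1+\Delta_\Gamma/\lambda)^{-1}U_n^* .
\]

\begin{lemma}\label{lem:res}
If $\tau_k\le c$, then $\norm{G-G_n}\le C\tau_k$ in operator norm.
\end{lemma}

\begin{proof}
For a unit vector $\xi\in\HH$, completing the square gives
\begin{align*}
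 1-\langle G\xi,\xi\rangle&=\min_{f\in H^1(\M)}\big\{\norm{Uf-\xi}_\HH^2+D(f)/\lambda\big\},\\
 1-\langle G_n\xi,\xi\rangle&=\min_{u\colon X\to\R}\big\{\norm{U_nu-\xi}_\HH^2+b(u)/\lambda\big\}.
\end{align*}
The first minimum is at most $1$ and is attained at
$f=(1+\Delta/\lambda)^{-1}U^*\xi$. So $\norm f\le1$, $\norm{Uf-\xi}_\HH\le1$ and
$D(f)\le\lambda$. Take $u$ from Proposition \ref{prop}(i). Then
$b(u)/\lambda\le D(f)/\lambda+C\tau$, and $\norm{U_nu-Uf}_\HH\le C\tau_k$ by
\eqref{U1}. Thus the second minimum exceeds the first by at most $C\tau_k$. The
same argument with Proposition \ref{prop}(ii) gives the reverse bound. Hence
$|\langle(G-G_n)\xi,\xi\rangle|\le C\tau_k$, which suffices because $G-G_n$ is
self-adjoint.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:values}]
The $k$-th largest eigenvalue of $G$ is $1/2$. That of $G_n$ is
$s=\lambda/(\lambda+\lambda_k(\Gamma))$ if $k\le n$, and $s=0$ otherwise. By the
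minmax principle and Lemma \ref{lem:res},
\begin{equation}\label{weyl}
 |s-\tfrac12|\le\norm{G-G_n}\le C\tau_k .
\end{equation}
For small $c$ this forces $s\ge1/4$. So $k\le n$, and
$|\lambda_k(\Gamma)/\lambda-1|=|1-2s|/s\le C\tau_k$.
\end{proof}

This completes the proof of Theorem \ref{thm:rate}.

\section{Approximation of eigenfunctions}\label{sec:vectors}

\begin{proof}[Proof of Theorem \ref{thm:vectors}]
The unit vector $\xi=U_nu$ satisfies $G_n\xi=s\xi$, so
$\norm{(G-\frac12)\xi}_\HH\le C\tau_k$ by \eqref{weyl}. The kernel of $G-\frac12$ is
$U\ker(\Delta-\lambda)$. Since $0$ is an eigenvalue of $\Delta$, we have
$\gamma_k\le\lambda$, and every eigenvalue $\lambda'\ne\lambda$ of $\Delta$ satisfies
\[
 \Big|\frac{\lambda}{\lambda+\lambda'}-\frac12\Big|
 \ge\frac{|\lambda'-\lambda|}{2(2\lambda+|\lambda'-\lambda|)}\ge\frac{\gamma_k}{6\lambda}.
\]
The remaining point $0$ of the spectrum of $G$ is also at least this far from
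$1/2$. By the spectral theorem, $\xi$ is within $C\tau_k\lambda/\gamma_k$ of
$U\ker(\Delta-\lambda)$, and hence within twice that distance of a unit vector $Uf$
of this space. Jensen's inequality and \eqref{U2} now give
\[
 \norm{A_{\mu_n}u-f}\le C\norm{u-f}_\HH\le C\tau_k\lambda/\gamma_k .
\]
For any local extension, Jensen's inequality, \eqref{jensen} and Lemma
\ref{lem:long} give
\[
 \norm{\bar u-A_{\mu_n}u}^2\le\alpha\sum_i\int a_i(x)\,(u(x_i)-A_{\mu_n}u(x))^2\,d\mu(x)
 \le CNh^2W_{\mu_n}(u)\le CNh^2b(u).
\]
Finally $b(u)=\lambda_k(\Gamma)\le C\lambda$ by Theorem \ref{thm:values}. The last
assertion holds because $\tau_k=O(h)$ almost surely, as in the proof of Theorem
\ref{thm:rate}.
\end{proof}

\begin{remark}\label{rem:ext}
For the kernel average, $N\le C$ by \eqref{basic}.

The interpolation of \cite{GGHS} presupposes a map $T\colon\M\to X$ with
\begin{equation}\label{T}
 T_\sharp\mu=\mu_n,\qquad d(x,Tx)\le\veps\ \text{ a.e.},\qquad (m+5)\veps<h .
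\end{equation}
It is $\Lambda(u\circ T)$, with $\Lambda$ built from $\phi=\eta(\cdot/(h-2\veps))$.
This is the local extension with $a_i=\Lambda\mathbf 1_{T^{-1}(x_i)}$, and the bounds
on $\theta$ give $N\le C$. Moreover $S^{-\veps}\subset T^{-1}(S)\subset S^{\veps}$ up
to null sets for every lens $S$, so $\delta\le C(\veps/h+\kappa h^2)$ by
\eqref{shell}. Theorems \ref{thm:values} and \ref{thm:vectors} therefore also hold
with $\veps/h$ in place of $\delta$.

For the Voronoi extension, $a_i$ is the indicator of the Euclidean Voronoi cell of
$x_i$, with ties broken by index. The cell lies in $B(x_i,h)$ by \eqref{basic}. For
an i.i.d.\ sample and large $n$, cover $\M$ by at most $n$ balls of radius
$r=(C_\beta\log n/n)^{1/m}$. By \eqref{vol}, all of them meet $X$ with probability
at least $1-ne^{-cnr^m}\ge1-n^{-\beta}$. Then each cell lies in $B(x_i,2r)$, so
$N\le C_\beta\log n$.
\end{remark}

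\appendix
\section{One-sided estimates via transportation}\label{app}

When a transport map is given, \cite[Theorem 4]{GGHS} separates the errors in the
upper and lower bounds. For completeness we deduce that statement from Lemma
\ref{lem:bias}. The argument is a condensed form of the one in \cite{BIK,GGHS}.

\begin{proposition}
Assume \eqref{T}. Let $k\ge2$, $\lambda=\lambda_k(\M)$ and
$\tau'=L_ph+\veps/h+Kh^2+\norm{\vec m-\rho}_\infty$. Then
\begin{align*}
 \lambda_k(\Gamma)/\lambda-1&\le C\big(\tau'+h^2/R^2+\veps\sqrt\lambda\big)
 &&\text{if }\veps\sqrt\lambda+\norm{\vec m-\rho}_\infty\le c,\\
 \lambda_k(\Gamma)/\lambda-1&\ge-C\big(\tau'+h\sqrt\lambda\big)
 &&\text{if }h\sqrt\lambda+\norm{\vec m-\rho}_\infty\le c.
\end{align*}
\end{proposition}

\begin{proof}
The norms $\norm u$ and $\norm{u\circ T}$ agree up to a factor $1+C\tau'$. Put
\[
 \phi_-(t)=\frac{\eta((t+2\veps)/h)}{\sigma_\eta h^{m+2}},\qquad
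 \phi_+(t)=\frac{\eta((t-2\veps)_+/\hat h)}{\sigma_\eta h^{m+2}} .
\]
Both vanish beyond $2h$, and by \eqref{sandwich},
$\phi_-(d(x,y))\le w(Tx,Ty)/(\sigma_\eta h^2)\le\phi_+(d(x,y))$. With $\zeta$ as in
Lemma \ref{lem:deg}, the two numerators are the integrals against $d\zeta(r)$ of the
indicators of $[0,rh-2\veps]$ and $[0,r\hat h+2\veps]$. Since
$\sigma_{\mathbf 1_{[0,a]}}=\omega_ma^{m+2}/(m+2)$, we get
$\sigma_{\phi_-}\ge1-C\veps/h$ and $\sigma_{\phi_+}\le1+C(\veps/h+h^2/R^2)$.

Given $f\in H^1(\M)$, let $u(x_i)$ be its $\mu$-mean on $T^{-1}(x_i)$. By Jensen's
inequality and Lemma \ref{lem:bias}(i),
$b(u)\le E_{\phi_+}(f)\le(1+C\tau'+Ch^2/R^2)D(f)$. Replacing $u(x_i)$ by the mean of
$f$ on the geodesic ball of radius $\veps$ about $x_i$ can only increase
$\norm{f-u\circ T}_{L^2(\mu)}$. The same two inequalities therefore give
\[
 \norm{f-u\circ T}^2\le C\veps^{-m}E_{\mathbf 1_{[0,2\veps]}}(f)\le C\veps^2D(f).
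\]
On the span of the first $k$ eigenfunctions of $\Delta$ we thus have
$\norm{u\circ T}\ge(1-C\veps\sqrt\lambda)\norm f$. So the linear map $f\mapsto u$ is
injective there, and the minmax principle gives the upper bound.

The lower bound is trivial unless $\tau'$ is small and
$\lambda_k(\Gamma)\le\lambda$. Given $u$, let $f=\Lambda(u\circ T)$, with $\Lambda$
built from $\phi_-$. As $E_{\phi_-}(u\circ T)\le b(u)$, Lemma \ref{lem:bias}(ii)
gives $D(f)\le(1+C\tau')b(u)$ and $\norm{f-u\circ T}^2\le Ch^2b(u)$. On the span of
the first $k$ eigenvectors of $\Delta_\Gamma$ we get
$\norm f\ge(1-C\tau'-Ch\sqrt\lambda)\norm u$, and the minmax principle applies again.
\end{proof}

\end{document}
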